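# Phase Retrieval from Local Measurements: Near-Optimal Least Squares via Cluster-Based Angular Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phase retrieval from the local correlation measurements of Iwen, Preskitt, Saab and Viswanathan [11]. We show that the nonconvex least-squares problem in the lifted space can be solved to within a factor $1+\varepsilon$, deterministically and in nearly linear time, for every signal and at every noise level. A constant factor takes linear time. The least-squares problem for the measurements themselves can also be solved to within $1+\varepsilon$, in time nearly linear in the dimension $d$ and exponential in the mask length $\delta$. This removes the condition number of the masks from the guarantee, and polynomial dependence on $\delta$ is impossible unless P = NP. As a consequence, the error bound of [11] improves by a factor $d/\sqrt\delta$, loses its square-root term, and extends to signals with zero entries.

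## 1. Introduction

Suppose that $x_0\in\mathbb C^d$ is observed through the noisy squared moduli of known linear functionals. The task of phase retrieval is to find an $x$ for which
$$\operatorname{dist}(x,x_0):=\min_{\theta\in\mathbb R}\|x_0-\mathrm e^{\mathrm i\theta}x\|_2$$
is small. The natural candidate is the least-squares fit, but it is defined by a nonconvex problem. For locally supported measurements, provable methods have replaced it by greedy, spectral or semidefinite surrogates, whose guarantees depend on the smallest entry of $x_0$ or on a spectral gap. In this paper we approximate the least-squares problem itself, with no assumption on the signal or the noise.

### 1.1. Local Correlation Measurements

Let $\delta\ge2$ and $d\ge4\delta$, and read indices modulo $d$. Given masks $\mathbf m_1,\dots,\mathbf m_K\in\mathbb C^\delta$ with $2\delta-1\le K\le3\delta$, we observe
$$y_{\ell,j}=\Big|\sum_{k=1}^{\delta}\overline{(\mathbf m_j)_k}\,(x_0)_{\ell+k}\Big|^2+n_{\ell,j},\qquad \ell\in\mathbb Z_d,\quad 1\le j\le K.$$
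Thus $\mathbf y=\mathcal A(x_0x_0^*)+\mathbf n$ for a linear map $\mathcal A$.

Write $i\sim j$ if the cyclic distance between $i$ and $j$ is less than $\delta$. Let $T_\delta$ set all other entries of a matrix to zero, and put $\|H\|_\delta:=\|T_\delta(H)\|_F$. Then $\mathcal A=\mathcal AT_\delta$. As in [11], we assume that $\mathcal A$ is injective on the range of $T_\delta$, with condition number $\kappa$. We scale the masks so that
$$\kappa^{-1}\|H\|_\delta\le\|\mathcal A(H)\|_2\le\|H\|_\delta. \tag{1}$$
Let $X$ be the least-squares solution of $\mathcal A(X)=\mathbf y$ in the range of $T_\delta$. It is Hermitian, and $\|X-x_0x_0^*\|_\delta\le\kappa\|\mathbf n\|_2$.

With $(x_0)_{\min}:=\min_i|(x_0)_i|$, the main theorem of [11] states that an eigenvector method applied to $X$ achieves
$$\operatorname{dist}(x,x_0)\le C\,\frac{\|x_0\|_\infty}{(x_0)_{\min}^2}\Big(\frac d\delta\Big)^2\kappa\|\mathbf n\|_2+Cd^{1/4}\sqrt{\kappa\|\mathbf n\|_2}. \tag{2}$$

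Throughout, $C$ denotes an absolute constant that may change between occurrences, and $A\lesssim B$ means $A\le CB$. The unit circle is $\mathbb T$, and $\circ$ is the entrywise product. The modulus and $\operatorname{sgn}z=z/|z|$ act entrywise, with $\operatorname{sgn}0=1$. Unlabeled vector norms are Euclidean.

### 1.2. Contributions

We analyze the following method.

> **Algorithm 1. Approximate least squares from local measurements**
>
> 1. Compute $X$ from $\mathbf y$.
> 2. Estimate the magnitudes $b$ from $|X|$ (Lemma 2).
> 3. Cut $\mathbb Z_d$ into clusters adapted to $b$, and synchronize the phases $\operatorname{sgn}X$ inside each cluster (Lemma 4).
> 4. Rotate the clusters against one another to obtain $\tilde x\in\mathbb T^d$ (Lemma 5). Set $x=b\circ\tilde x$.
> 5. Optionally, refine $x$ by dynamic programming (Proposition 8).

**Theorem 1.** *Let $\mathbf y$ be arbitrary and $0<\varepsilon<1$. Once $X$ is known, each of the following can be computed deterministically.*

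*(a) In $O(d\delta)$ operations, a vector $x$ with*
$$\|xx^*-X\|_\delta\le C\min_{z\in\mathbb C^d}\|zz^*-X\|_\delta.$$

*(b) In $2^{(2/\varepsilon)^C}d\delta\log^Cd$ operations, a vector $x$ with*
$$\|xx^*-X\|_\delta\le(1+\varepsilon)\min_{z\in\mathbb C^d}\|zz^*-X\|_\delta.$$

*(c) In $(2\kappa/\varepsilon)^{C\delta}d\log^Cd$ operations, a vector $x$ with*
$$\|\mathcal A(xx^*)-\mathbf y\|_2\le(1+\varepsilon)\min_{z\in\mathbb C^d}\|\mathcal A(zz^*)-\mathbf y\|_2.$$

None of these procedures needs to know the noise level. For the recovery guarantees, let $\mu^2$ be the smallest *average* of $|(x_0)_i|^2$ over $\lfloor\delta/2\rfloor$ consecutive indices.

**Theorem 2.** *For all $x_0$ and $\mathbf n$, the estimates of Theorem 1 satisfy*
$$\begin{aligned}
&\text{(a)}\quad \|xx^*-x_0x_0^*\|_\delta\le C\kappa\|\mathbf n\|_2,\\
&\text{(b)}\quad \|xx^*-x_0x_0^*\|_\delta\le(2+\varepsilon)\kappa\|\mathbf n\|_2,\\
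&\text{(c)}\quad \|\mathcal A(xx^*-x_0x_0^*)\|_2\le(2+\varepsilon)\|\mathbf n\|_2.
\end{aligned}$$
*If $\mu>0$, all three satisfy*
$$\operatorname{dist}(x,x_0)\le C\,\frac{\|x_0\|_2}{\mu^2}\,\frac{\sqrt d}{\delta^{3/2}}\,\kappa\|\mathbf n\|_2. \tag{3}$$
*If $\mathbf n$ has i.i.d. centered Gaussian entries, then estimate (b) also satisfies*
$$\mathbb E\|xx^*-x_0x_0^*\|_\delta^2\le C(\varepsilon+\delta^{-1})\,\kappa^2\,\mathbb E\|\mathbf n\|_2^2. \tag{4}$$

Since $\|x_0\|_2\le\sqrt d\|x_0\|_\infty$ and $\mu\ge(x_0)_{\min}$, the bound (3) improves the first term of (2) by a factor of order at least $d/\sqrt\delta$, and it has no second term. As a bound in terms of the error in $X$, it is sharp in every parameter (Section 5). Inequality (4) gains a further factor $\sqrt{\varepsilon+\delta^{-1}}$ for random noise. Its proof needs an approximation ratio close to one.

Guarantee (c) involves neither $\kappa$ nor any property of the signal. It confines $x$, up to the slack $\varepsilon$, to the signals that noise of the given size can make indistinguishable from $x_0$. Indeed, $\|\mathcal A(zz^*-x_0x_0^*)\|_2\le2t$ holds exactly when $z$ and $x_0$ can produce the same data under noise of norm at most $t$.

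By (1), estimate (a) solves the problem in Theorem 1(c) to within a factor $C\kappa$. The appendix shows that a factor $2\kappa^{1-\gamma}$ is NP-hard to achieve for every fixed $\gamma\in(0,1)$, even when $\kappa$ is polynomial in $d$.

We count exact arithmetic operations, comparisons, roundings and evaluations of elementary functions. A Hermitian eigenproblem of order $\ell$ is charged $O(\ell^3)$; the orders that occur depend only on $\varepsilon$. Line 1 is the same as in [11], and costs $O(d\delta)$ for the masks of Example 2 there. Lines 2–4 consist of a few passes over the band. We have not optimized the constants, and those in the running time of line 5 are far too large for practical use.

### 1.3. Connection to Ptychography

Ptychographic measurements arise when the masks are modulations of one window. Windowed Fourier measurements with a bandlimited window have the same form in the Fourier domain [11, §§1.3–1.4]. Our results apply in both settings whenever (1) holds. The two mask families in [11] have $\kappa=O(\delta^2)$. For them, Theorem 1(c) takes $d^{1+o(1)}$ operations when $\varepsilon$ is fixed and $\delta=o(\log d/\log\log d)$.

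### 1.4. Related Work

The lifting to a band, followed by greedy synchronization, is due to Iwen, Viswanathan and Wang [12]. Blockwise magnitude estimation was proposed in [11] and analyzed by Preskitt and Saab [17]. Their bound is linear in the noise, with leading factor $d^2\delta^{-5/2}\|x_0\|_\infty/(x_0)_{\min}^2$ for unit shifts. The bound (3) is smaller by a factor of order at least $d/\delta$.

Preskitt [16] and Filbir, Krahmer and Melnyk [4] bounded the phase error of the exact least-squares synchronizer by the inverse square root of a spectral gap. Our weights are essentially those of [4, Corollary 3.4]. In those works the semidefinite relaxation is guaranteed to find that minimizer only at small noise, and the eigenvector bound of [4] has an extra factor that can be of order $\sqrt d$. See also [14] for this family of methods.

Lower bounds on stability constants appear in [10]. Cheng, Daubechies, Dym and Lu [2] proved, for amplitude measurements, that the stability constant grows exactly linearly in $d$ on signals whose local averages are bounded above and below. Our Lemma 9 is a lifted analogue of their result, and the use of local averages comes from them.

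Our main new result is Theorem 1. We know of no earlier efficient algorithm for either of its problems with an approximation ratio independent of the signal and the dimension. General phase retrieval is NP-hard [3], as is rank-one approximation with a general pattern of missing entries [8]. The guarantees for masked approximation in [15] enlarge the rank and have additive error.

Several tools are borrowed. Lemma 3 is the Frequent Directions sketch [7]. Exhaustive search in a low-dimensional space follows the approximation schemes for dense problems [1, 5, 13]. The trimming of partial sums in Section 4 goes back to approximation schemes for the knapsack problem [9].

### 1.5. Organization

Section 2 treats the magnitudes. Section 3 constructs the clusters and estimates the phases. Section 4 shows that the least-squares fit is locally a low-dimensional perturbation of the resulting estimate, and searches for it. Section 5 proves Theorems 1 and 2, and Section 6 lists open questions. The appendix contains the hardness result.

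## 2. Magnitude Estimation

An *arc* is a set of consecutive indices, and a *cell* is an arc with at most $\delta$ elements. Let $N(i)=\{j:j\sim i\}$ and $N(S)=\bigcup_{i\in S}N(i)$. A cell $S$ lies in $N(i)$ for each $i\in S$. If its endpoints are $i$ and $k$, then $N(S)=N(i)\cup N(k)$.

Partition $\mathbb Z_d$ into cells of length $\delta$ and at most one shorter cell. We call these *blocks*, and write $B\sim B'$ if $B'$ meets $N(B)$. For $z,e\in\mathbb C^d$ define
$$\mathcal N_z(e)^2:=\sum_i\|z_{N(i)}\|^2|e_i|^2+\sum_B\|e_B\|^4.$$
The next lemma holds for any partition into cells in which each block has $O(1)$ neighbors.

**Lemma 1.** *(i) Let $a\ge0$ be a vector and $Y$ a real square matrix of the same order. Put $c_i=\|Y_{i,\cdot}\|/\|Y\|_F^{1/2}$, with $c=0$ if $Y=0$. Then*
$$\|c-a\|^2\le(\|a\|+\|c\|)\|c-a\|\le2\|Y-aa^T\|_F.$$

*(ii) For all $z,e\in\mathbb C^d$ we have $\|(z+e)(z+e)^*-zz^*\|_\delta\lesssim\mathcal N_z(e)$.*

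*(iii) For nonnegative $a,b\in\mathbb R^d$ we have $\mathcal N_a(b-a)\lesssim\|bb^T-aa^T\|_\delta$.*

*Proof.* (i) The vectors of row norms of $Y$ and $aa^T$ are $\|c\|c$ and $\|a\|a$, so they differ by at most $\|Y-aa^T\|_F$. Now apply Cauchy–Schwarz to the identity
$$\big\langle\|c\|c-\|a\|a,\;c-a\big\rangle=\tfrac12(\|a\|+\|c\|)\big(\|c-a\|^2+(\|c\|-\|a\|)^2\big).$$

(ii) We have $\|ez^*\|_\delta^2=\sum_i\|z_{N(i)}\|^2|e_i|^2$ and
$$\|ee^*\|_\delta^2\le\sum_{B\sim B'}\|e_B\|^2\|e_{B'}\|^2\lesssim\sum_B\|e_B\|^4. \tag{5}$$

(iii) Let $e=b-a$ and $\Delta=\|bb^T-aa^T\|_\delta$. Part (i) with $Y=b_Bb_B^T$, for which $c=b_B$, gives
$$\sum_B\big(\|a_B\|^2\|e_B\|^2+\|e_B\|^4\big)\lesssim\Delta^2.$$
By (5), it follows that $\|ae^T+ea^T\|_\delta\lesssim\Delta$. Moreover,
$$\|ae^T+ea^T\|_\delta^2=2\sum_i\|a_{N(i)}\|^2e_i^2+2\sum_{i\sim j}a_ie_ia_je_j.$$
The last sum has modulus at most $\sum_{B\sim B'}\|a_B\|\|e_B\|\|a_{B'}\|\|e_{B'}\|\lesssim\Delta^2$. ∎

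**Lemma 2.** *Given a symmetric, entrywise nonnegative $Y=T_\delta(Y)$, one can compute in $O(d\delta)$ operations a vector $b\ge0$ such that*
$$\|bb^T-aa^T\|_\delta\lesssim\|Y-aa^T\|_\delta\qquad\text{for every }a\ge0.$$

*Proof.* On each block $B$, form $c_B$ from $Y_{B,B}$ as in Lemma 1(i). For $i\in B$, let $N'(i)$ consist of those $j\sim i$ that lie in a block $B'$ with $\|c_{B'}\|\ge\|c_B\|$. Put
$$w_i=\sum_{j\in N'(i)}c_j^2,\qquad \hat c_i=\frac1{w_i}\sum_{j\in N'(i)}Y_{ij}c_j,$$
with $\hat c_i=c_i$ if $w_i=0$. Each threshold $\tau\ge0$ defines a candidate on $B$, equal to $c_i$ where $w_i\le\tau$ and to $\hat c_i$ elsewhere. Among these at most $\delta+1$ candidates, let $b_B$ minimize
$$\Phi(b_B)=\|b_B-c_B\|^4+\sum_{i\in B}w_i(b_i-\hat c_i)^2.$$
This takes $O(\delta^2)$ operations per block.

Fix $a$ and let $Z=Y-T_\delta(aa^T)$. Let $\nu_B$ be the Frobenius norm of the rows of $Z$ in blocks $B'\sim B$, and take any $\nu>\nu_B$. For these blocks, Lemma 1(i) bounds both $\|c_{B'}-a_{B'}\|^2$ and $\|c_{B'}\|\|c_{B'}-a_{B'}\|$ by $2\nu$. Since $Y_{ij}-a_ic_j=Z_{ij}+a_i(a_j-c_j)$, Cauchy–Schwarz gives
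$$\sum_{i\in B}w_i(\hat c_i-a_i)^2\le2\nu^2+2\sum_{\substack{B'\sim B\\ \|c_{B'}\|\ge\|c_B\|}}\|a_B\|^2\|a_{B'}-c_{B'}\|^2\lesssim\nu^2.$$
The last step uses $\|a_B\|\le\|c_{B'}\|+\sqrt{2\nu}$. Consequently
$$\sum_{i\in B}\min(w_i,\nu)(\hat c_i-c_i)^2\le2\sum_{i\in B}w_i(\hat c_i-a_i)^2+2\nu\|c_B-a_B\|^2\lesssim\nu^2.$$
Thus the candidate with $\tau=\nu$ has $\Phi\lesssim\nu^2$, and so does $b_B$. It follows that
$$\|b_B-a_B\|^2\lesssim\nu,\qquad\sum_{i\in B}w_i(b_i-a_i)^2\lesssim\nu^2.$$

Every block omitted from $N'(i)$ has $\|c_{B'}\|^2<\|c_B\|^2\le w_i$. Hence $\|a_{N(i)}\|^2\lesssim w_i+\nu$, and $B$ contributes $O(\nu^2)$ to $\mathcal N_a(b-a)^2$. Let $\nu\downarrow\nu_B$, use $\sum_B\nu_B^2\lesssim\|Z\|_F^2$, and apply Lemma 1(ii). ∎

## 3. The Cluster Structure of the Band

We first record the sketching result of [7], with its short proof.

**Lemma 3.** *Given $A\in\mathbb C^{k\times k'}$ and $\ell\ge2$, one can find in $O(kk'\ell^3)$ operations an orthonormal basis for the range of an orthogonal projection $\Pi$ of rank less than $\ell$ with*
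$$\|(I-\Pi)A\|_{\rm op}\le\|A\|_F/\sqrt\ell.$$
*For $\ell=2$ one can take $\Pi$ of rank one, and $\|(I-\Pi)A\|_F\le\sqrt2\,\|(I-vv^*)A\|_F$ for every unit vector $v$.*

*Proof.* Start with $G=0$, stored in factored form, and add $cc^*$ for each column $c$ in turn. Whenever $G$ reaches rank $\ell$, subtract its least positive eigenvalue times the projection onto its range. Let $\Delta$ be the sum of the subtracted eigenvalues. At the end, $AA^*=G+Q$ with $0\preceq Q\preceq\Delta I$ and $\operatorname{tr}Q=\ell\Delta$.

Let $\Pi$ project onto the range of $G$, or onto any line if $G=0$. Then $\|(I-\Pi)A\|_{\rm op}^2\le\Delta\le\|A\|_F^2/\ell$. For $\ell=2$ we have $\|(I-\Pi)A\|_F^2\le2\Delta$, whereas $\|(I-vv^*)A\|_F^2\ge\operatorname{tr}Q-v^*Qv\ge\Delta$. ∎

Fix weights $p_i\ge0$, and write $p(S)=\sum_{i\in S}p_i$ and $E_i=p(N(i))$. Given $\rho_{ij}=\overline{\rho_{ji}}\in\mathbb T$ for $i\sim j$, define
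$$F(f)=\sum_{i\sim j}p_ip_j|f_i-\rho_{ij}f_j|^2,\qquad [f]_S^2=\sum_{i\in S}p_iE_i|f_i|^2,\qquad [f]=[f]_{\mathbb Z_d}.$$
The first sum is over ordered pairs. Then $\sqrt F$ is a seminorm and $F(f)\le4[f]^2$. We write $\mathcal E$ for $F$ when $\rho\equiv1$.

Suppose the cycle is cut into arcs $\Gamma_1,\dots,\Gamma_m$, called *clusters*, with cut $s$ between $\Gamma_s$ and $\Gamma_{s+1}$. Cluster indices are read modulo $m$, and $m=1$ is allowed. A pair $(i,i+k)$ with $0<k<\delta$ *crosses* the cuts inside the cell $\{i,\dots,i+k\}$. Let $\beta_s$ be the sum of $p_ip_j$ over the pairs that cross cut $s$, and let $\beta_s^\circ$ be the sum over those that cross only cut $s$. We identify $\psi\in\mathbb T^m$ with the vector in $\mathbb T^d$ that equals $\psi_s$ on $\Gamma_s$.

The point of the next lemma is that its constants do not depend on how much $p$ varies.

**Lemma 4.** *Let $M=400$. In $O(d\delta)$ operations one can compute, from $p$ alone, clusters with the following properties.*

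*(i) Every cell contains at most $M+1$ cuts.*

*(ii) $\beta_s\le M^2\beta_s^\circ$ for all $s$.*

*(iii) Given $\rho$, one can compute $\zeta\in\mathbb T^d$ in $O(d\delta)$ operations such that*
$$\min_{\psi\in\mathbb T^m}[v-\psi\circ\zeta]^2\lesssim F(v)\qquad\text{for all }v\in\mathbb T^d.$$
*For $\rho\equiv1$ this holds with $\zeta\equiv1$.*

*Proof.* If $p=0$, take one cluster. Assume now that $p\ne0$.

*Anchors.* Call a cell $S$ an *anchor* if $p(S)>0$ and $p(N(S))\le Mp(S)$. Put $N^-(i)=\{i-\delta+1,\dots,i\}$ and $N^+(i)=\{i,\dots,i+\delta-1\}$. If $i$ maximizes $E_i$, the heavier of these two cells is an anchor. Scan all $d\delta$ cells, using prefix sums, and greedily select a maximal family of disjoint anchors $S_1,\dots,S_m$, numbered cyclically. By maximality, the *gap* between consecutive selected anchors contains no anchor.

*Cuts.* Place one cut in each gap, including each empty gap. It goes just before the first index $i$ of the gap with $p(N^-(i))<E_i/3$, or at the end of the gap if there is none. We claim that every index $k$ of the gap after the cut has $p(N^+(k))\ge E_k/3$.

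Suppose not. Let $S$ be the heaviest cell in the arc from $i$ to $k$, and put $A=p(N^-(i)\setminus\{i\})$ and $A'=p(N^+(k)\setminus\{k\})$. Then $2A<p(N^+(i))\le p(S)+A'$, and symmetrically $2A'<p(S)+A$. Hence $A+A'<2p(S)$. This gives $p(S)>0$ and $p(N(S))\le3p(S)+A+A'\le5p(S)$, so the gap contains an anchor. This proves the claim.

Let $\Gamma_s$ be the cluster containing $S_s$. For $i\in\Gamma_s\setminus S_s$, let $H_i$ be whichever of $N^\pm(i)$ points toward $S_s$ along $\Gamma_s$. We have shown that $p(H_i)\ge E_i/3$.

*Proof of (i).* A cell with $k$ cuts contains $k-1$ selected anchors. Each carries at least a fraction $1/M$ of the cell's weight.

*Proof of (ii).* Consider the pairs $(i,j)$ that cross cut $s$, and fix $j$. If one of them also crosses the preceding cut, then the partners $i$ of $j$ form a cell containing $S_s$, and so have total weight at most $Mp(S_s)$. Discarding the pairs that cross the preceding cut therefore loses at most a factor $M$. The same argument with $i$ fixed handles the following cut.

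*Parents.* Let $U$ be the set of indices outside the selected anchors with $p_i>0$. We assign to each $i\in U\cap\Gamma_s$ a set $J_i\subset H_i\cap\Gamma_s$. If $p(H_i\cap S_s)\ge E_i/(3M)$, put $J_i=H_i\cap S_s$ and say that $i$ has type 1.

Otherwise $i$ has type 2. Then $S_s\not\subset H_i$, since containment would give $p(S_s)\ge p(H_i)/M$. So $H_i\setminus S_s$ is a cell inside a gap, with endpoint $i$. Let $k$ be its element farthest from $i$ with $E_k<32E_i$, and let $S'$ be the cell between $i$ and $k$. Since $S'$ is not an anchor, $p(S')<33E_i/M$. Put $J_i=H_i\setminus(S_s\cup S')$. Then
$$p(J_i)\ge\Big(\frac13-\frac1{3M}-\frac{33}M\Big)E_i=\frac{E_i}4,\qquad E_j\ge32E_i\quad(j\in J_i). \tag{6}$$

For $i\in U$ define
$$(Pf)_i=\frac1{p(J_i)}\sum_{j\in J_i}p_j\rho_{ij}f_j,$$
and let $S_*=\bigcup_sS_s$. By Jensen's inequality, indices of type 1 contribute at most $3M[f]_{S_*}^2$ to $[Pf]_U^2$. Those of type 2 contribute at most
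$$4\sum_{j\in U}p_j|f_j|^2\;p(\{i\sim j:E_i\le E_j/32\})\le\tfrac14[f]_U^2.$$
Here we used that the part of the displayed set in either cell $N^\pm(j)$ lies in $N(i)$ for each of its members $i$, and so weighs at most $E_j/32$. Together with another application of Jensen's inequality, this gives
$$[Pf]_U\le\sqrt{3M}\,[f]_{S_*}+\tfrac12[f]_U,\qquad [f-Pf]_U^2\le3M\,F(f). \tag{7}$$

*Proof of (iii).* On an anchor $S=S_s$, put $q_i=p_i/p(S)$. Apply Lemma 3 with $\ell=2$ to $A_{ij}=\sqrt{q_iq_j}\,\rho_{ij}$, obtaining $\Pi=u'u'^*$. Set $u_i=u'_i/\sqrt{q_i}$ on $S$, with $u_i=0$ wherever $p_i=0$. Extend $u$ to $U$ by $u_i=(Pu)_i$. By (6) this recursion is acyclic, so it takes $O(d\delta)$ operations. Let $\zeta=\operatorname{sgn}u$.

Given $v\in\mathbb T^d$, consider the unit vector $v'=(\sqrt{q_i}v_i)_{i\in S}$ and put $\gamma=\|A-v'v'^*\|_F$. Then $p(S)^2\gamma^2$ is the part of $F(v)$ coming from $S\times S$. Lemma 3 gives
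$$\|(I-\Pi)v'\|\le\gamma+\|(I-\Pi)A\|_F\le(1+\sqrt2)\gamma,$$
so $\|v'-\psi_su'\|\le4\gamma$ for some $\psi_s\in\mathbb T$. Since $E_i\le Mp(S)$ on $S$, the vector $f=v-\psi\circ u$ satisfies $[f]_{S_*}^2\le16MF(v)$.

Parents lie in the same cluster as their child, so $f=Pf+(v-Pv)$ on $U$. By (7), $[f]^2\lesssim F(v)$. Finally, $|v_i-\psi_i\zeta_i|\le2|f_i|$.

If $\rho\equiv1$, the choice $v\equiv1$ shows that $\zeta$ is constant on the support of $p$ within each cluster. It can then be replaced by $1$. ∎

### 3.1. Synchronizing the Clusters

**Lemma 5.** *In $O(d\delta)$ operations one can find $\tilde x\in\mathbb T^d$ with $F(\tilde x)\lesssim F_{\min}:=\min_{\mathbb T^d}F$.*

*Proof.* The pairs that cross only cut $s$ contribute to $F(\psi\circ\zeta)$ a nonnegative function of $(\psi_s,\psi_{s+1})\in\mathbb T^2$ of the form
$$F_s(\psi)=\alpha_s+\gamma_s|\psi_{s+1}-\sigma_s\psi_s|^2,\qquad\alpha_s,\gamma_s\ge0,\quad\sigma_s\in\mathbb T.$$
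Write $\psi_{s+1}=\sigma_s\mathrm e^{\mathrm i\theta_s}\psi_s$ with $|\theta_s|\le\pi$. The only constraint is $\sum_s\theta_s\equiv\Theta\pmod{2\pi}$, for a known $\Theta\in[-\pi,\pi]$.

If some $\gamma_s$ vanishes, we minimize $\sum_sF_s$ by placing all of $\Theta$ there. Otherwise take $\theta_s=\Theta\gamma_s^{-1}/\sum_t\gamma_t^{-1}$, which makes $\sum_s(F_s-\alpha_s)\le\Theta^2/\sum_t\gamma_t^{-1}$. Any competitor has $\sum_s|\theta_s|\ge|\Theta|$, so by Cauchy–Schwarz it pays at least $4/\pi^2$ times this bound. In both cases we obtain a $\psi'$ that minimizes $\sum_sF_s$ to within a factor $\pi^2/4$. Set $\tilde x=\psi'\circ\zeta$.

By Lemma 4(iii), some $u=\psi\circ\zeta$ has $F(u)\lesssim F_{\min}$. Let $g=\psi'\circ\bar\psi$, so that $\tilde x=g\circ u$. Each of the numbers
$$|\tilde x_i-\rho_{ij}\tilde x_j|,\qquad|u_i-\rho_{ij}u_j|,\qquad|g_i-g_j|$$
is at most the sum of the other two. Therefore
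$$\sum_s\beta_s^\circ|g_s-g_{s+1}|^2\lesssim\sum_s\big(F_s(\psi')+F_s(\psi)\big)\lesssim F_{\min}.$$
Parts (i) and (ii) of Lemma 4 give $\mathcal E(g)\lesssim\sum_s\beta_s|g_s-g_{s+1}|^2\lesssim F_{\min}$. Hence $F(\tilde x)\le2F(u)+2\mathcal E(g)\lesssim F_{\min}$. ∎

## 4. Perturbation Theory for the Least-Squares Fit

Fix $z\in\mathbb C^d$ and form the clusters for $p_i=|z_i|^2$, so that $E_i=\|z_{N(i)}\|^2$. Subdivide the blocks at the cuts. By Lemma 4(i) there are still $O(d/\delta)$ blocks, each with $O(1)$ neighbors, so Lemma 1 still applies.

For $e\in\mathbb C^d$ and $\theta\in\mathbb R^m$, define a Hermitian band matrix by
$$W(e,\theta)_{ij}=(z+e)_i\,\overline{(z+e)_j}\,\exp(-\mathrm i\theta_{ij}),\qquad j=i+k,\quad0\le k<\delta,$$
where $\theta_{ij}$ is the sum of $\theta_s$ over the cuts crossed by $(i,j)$. Call $\theta$ *closed* if $\sum_s\theta_s\in2\pi\mathbb Z$. In that case $W(e,\theta)=T_\delta(xx^*)$ for
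$$x=\psi\circ(z+e),\qquad\psi\in\mathbb T^m,\qquad\psi_{s+1}=\mathrm e^{\mathrm i\theta_s}\psi_s. \tag{8}$$
Put $\mathcal N(e,\theta)^2=\mathcal N_z(e)^2+\sum_s\beta_s\theta_s^2$.

**Lemma 6.** *(i) Every $x\in\mathbb C^d$ has a representation (8) with closed $\theta\in[-\pi,\pi]^m$ and $\mathcal N(e,\theta)\lesssim\|xx^*-zz^*\|_\delta$.*

*(ii) For all $e,\theta,\theta'$,*
$$\|W(e,\theta)-W(e,\theta')\|_F^2\lesssim\sum_s\beta_s(\theta_s-\theta_s')^2+\|\theta-\theta'\|_\infty^2\,\mathcal N_z(e)^2.$$

*Proof.* (i) Let $\Delta=\|xx^*-zz^*\|_\delta$, $a=|z|$, $b=|x|$ and $g=\operatorname{sgn}x\circ\overline{\operatorname{sgn}z}$. The triangle inequality gives
$$\|bb^T-aa^T\|_\delta\le\Delta,\qquad\mathcal E(g)^{1/2}=\|aa^T\circ gg^*-aa^T\|_\delta\le2\Delta. \tag{9}$$
By Lemma 4(iii), $[g-\psi]\lesssim\Delta$ for some $\psi\in\mathbb T^m$. Set $e=\bar\psi\circ x-z$. Then $|e_i|\le|b_i-a_i|+f_i$, where $f_i=a_i|g_i-\psi_i|$. We have $\sum_iE_if_i^2\lesssim\Delta^2$ and
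$$\|f_B\|^4\le4p(B)\|f_B\|^2\le4\sum_{i\in B}E_if_i^2.$$
With Lemma 1(iii), this gives $\mathcal N_z(e)\lesssim\Delta$. By Lemma 4(ii),
$$\sum_s\beta_s\theta_s^2\lesssim\mathcal E(\psi)\le2\mathcal E(g)+8[g-\psi]^2\lesssim\Delta^2.$$

(ii) Let $H=(z+e)(z+e)^*-zz^*$. Entry $(i,j)$ of the difference has modulus at most $(|z_iz_j|+|H_{ij}|)\,|\theta_{ij}-\theta_{ij}'|$. Apply Lemmas 4(i) and 1(ii). ∎

For the rest of this section, let $\mathcal B$ be either $T_\delta$ or $\mathcal A$, and let
$$\mathcal L(x)=\|\mathcal B(xx^*-X)\|$$
in the Frobenius or Euclidean norm. This function is coercive, so it has a minimizer $\hat x$. We assume that
$$\|zz^*-X\|_\delta\le1,\qquad\|\hat x\hat x^*-zz^*\|_\delta\le1. \tag{10}$$

Let $(\hat e,\hat\theta)$ represent $\hat x$ as in Lemma 6(i), and put $R=X-T_\delta(zz^*)$. For each block $B$, let $r_B$ be the least integer power of two that is at least
$$\max\Big\{d^{-1/2},\ \ \|R_{B,\cdot}\|_F,\ \ \|\hat e_{N(B)}\|^2,\ \ \Big(\sum_{j\in N(B)}E_j|\hat e_j|^2\Big)^{1/2}\Big\}.$$
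Then $\sum_Br_B^2\lesssim1$. In particular, the unknown $r_B$ belongs to a known set of $O(\log d)$ numbers. On $\mathbb C^B$ define $\|f\|_{(r)}^2=\sum_{i\in B}(E_i+r)|f_i|^2$, so that $\|\hat e_B\|_{(r_B)}\le2r_B$. Fix $0<\eta\le1/2$.

### 4.1. Dimension Reduction

For the lifted problem, $\hat e_B$ is close to a computable subspace whose dimension does not depend on $\delta$.

**Lemma 7.** *Let $\mathcal B=T_\delta$. Given $B$ and $r>0$, one can compute from $X$ and $z$, in $\eta^{-C}\delta^2$ operations, a subspace $V_{B,r}\subset\mathbb C^B$ of dimension at most $\eta^{-C}$ with the following property. If $r=r_B$, then $\hat e_B$ is within $C\eta r$ of $V_{B,r}$ in the norm $\|\cdot\|_{(r)}$.*

*Proof.* Write $x,e$ for $\hat x,\hat e$, and choose the global phase so that $\psi=1$ on $B$. The gradient of $\mathcal L^2$ vanishes at $x$, that is,
$$D_ix_i=(Xx)_i,\qquad D_i:=\|x_{N(i)}\|^2. \tag{11}$$
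For $r=r_B$ and $i\in B$ we have $|\sqrt{D_i}-\sqrt{E_i}|\le\|e_{N(i)}\|\le\sqrt r$. We construct subspaces on $B^+=\{i\in B:E_i\ge r/\eta^2\}$ and on $B^-=B\setminus B^+$, and take their direct sum.

*The set $B^+$.* Here $|D_i-E_i|\le3\eta E_i$. Substituting $X=T_\delta(zz^*)+R$ and (8) into (11) gives
$$\begin{aligned}
E_ie_i={}&\sum_{j\sim i}\big(R_{ij}z_j\psi_j+z_ip_j(\psi_j-1)\big)\\
&+z_i\sum_{j\sim i}|z_j|\,\xi_j\\
&+\Big(\sum_{j\sim i}R_{ij}\psi_je_j-z_i\|e_{N(i)}\|^2+(E_i-D_i)e_i\Big),
\end{aligned}$$
where $|z_j|\xi_j=\psi_j\bar z_je_j-2\operatorname{Re}(\bar z_je_j)$ and $|\xi_j|\le3|e_j|$. Divide by $\sqrt{E_i}$ and regard the three lines as vectors on $B^+$. Since $E_i+r\le2E_i$, it suffices to place each within Euclidean distance $O(\eta r)$ of a known subspace.

The first vector lies in a known subspace of dimension $O(1)$, because $\psi$ is constant on each of the $O(1)$ blocks that meet $N(B)$.

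The second is the image of $(\sqrt{E_j}\xi_j)_{j\in N(B)}$, which has norm at most $3r$, under the known matrix
$$A_{ij}=z_i|z_j|/\sqrt{E_iE_j}\qquad(i\sim j,\ z_j\ne0),$$
with zeros elsewhere. The sum of $p_i/E_i$ over the indices of a cell with $p_i>0$ is at most $1$, so $\|A\|_F^2\le3$. Lemma 3 with $\ell=\lceil\eta^{-2}\rceil$ supplies the subspace.

The third vector has norm $O(\eta r)$. Its first part has norm at most $(\eta/\sqrt r)\cdot r\cdot\sqrt r$, and its last part at most $3\eta r$. Its middle part has squared norm at most
$$\frac{\eta^2}r\cdot r\sum_{i\in B}p_i\|e_{N(i)}\|^2\le\eta^2\sum_{j\in N(B)}E_j|e_j|^2\le\eta^2r^2.$$

*The set $B^-$.* Here $\|f\|_{(r)}\le\sqrt{2r}\,\eta^{-1}\|f\|$ and $e=x-z$. It therefore suffices to place $x_{B^-}$ within Euclidean distance $O(\eta^2\sqrt r)$ of a known subspace, and then adjoin $z_{B^-}$.

The set $N(B^-)$ is the union of the neighborhoods of the first and last elements of $B^-$. Hence, with $x'=x_{N(B^-)}$ and $X'=X_{B^-,N(B^-)}$,
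$$\|x'\|^2\le8r/\eta^2,\qquad\|X'\|_F\le3r/\eta^2.$$
Let $\phi_i=(D_i+\eta^4r)^{-1}$. By (11) and $D_i\ge\|x_B\|^2$,
$$\|x_{B^-}-\phi\circ X'x'\|^2=\sum_{i\in B^-}(\eta^4r\phi_i)^2|x_i|^2\le\eta^4r\sum_{i\in B^-}\phi_i|x_i|^2\le\eta^4r.$$
Apply Lemma 3 to $X'$ with $\ell=\lceil\eta^{-18}\rceil$, and set $v=\Pi X'x'$. Then
$$\|\phi\circ(X'x'-v)\|\lesssim\eta^{-7}\ell^{-1/2}\sqrt r\le\eta^2\sqrt r,\qquad|v_i|^2\le\Pi_{ii}\|v\|^2\lesssim\Pi_{ii}\,r^3\eta^{-6}.$$

It remains to deal with the unknown multiplier $\phi$. As $i$ runs through $B^-$, each $|x_j|^2$ enters and leaves the sum $D_i$ at most once. The total variation of $D$ along $B^-$ is thus at most $2\|x'\|^2$, and that of $\phi$ is at most $16\eta^{-10}/r$.

Since $\sum_i\Pi_{ii}<\ell$, we can split $B^-$ greedily into $O(\ell\eta^{-30})$ runs of successive elements, each of which is a singleton or has $\sum\Pi_{ii}\le\eta^{30}$. Replace $\phi$ on each run by its first value there. This changes $\phi\circ v$ by a vector of squared norm
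$$\lesssim(\eta^{-10}/r)^2\cdot\eta^{30}\cdot r^3\eta^{-6}=\eta^4r.$$
The new vector lies in the span of the restrictions of $\operatorname{range}\Pi$ to the runs. That space is known and has dimension $O(\eta^{-66})$. ∎

When $\mathcal B=\mathcal A$, we simply take $V_{B,r}=\mathbb C^B$. In both cases $\dim V_{B,r}\le q$, where $q=\eta^{-C}$ for $T_\delta$ and $q=\delta$ for $\mathcal A$.

### 4.2. The Search

**Proposition 8.** *Under (10), one can compute in $\eta^{-Cq}\,d\delta\log^Cd$ operations a vector $x$ with $\mathcal L(x)\le\mathcal L(\hat x)+C\sqrt\eta$.*

*Proof.* *Step 1: finite lists.* For each block $B$ and each possible value $r$ of $r_B$, take an $\eta r$-net of the ball of radius $2r$ in $(V_{B,r},\|\cdot\|_{(r)})$. A cubic lattice gives one with $(C/\eta)^{2q}$ points. The list for $B$ is the union of these nets. By Lemma 7 or the choice $V_{B,r}=\mathbb C^B$, it contains an $e_B^\circ$ with $\|e_B^\circ-\hat e_B\|_{(r_B)}\lesssim\eta r_B$.

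For $i\in B$ we have $\|(z+\hat e)_{N(i)}\|^2\le2(E_i+r_B)$. Hence $\mathcal N_{z+\hat e}(e^\circ-\hat e)\lesssim\eta$, and likewise $\mathcal N_z(e^\circ-\hat e)\lesssim\eta$. By Lemma 1(ii),
$$\|W(e^\circ,\hat\theta)-W(\hat e,\hat\theta)\|_F\lesssim\eta,\qquad\mathcal N_z(e^\circ)\lesssim1. \tag{12}$$

For the angles, put
$$\tau_s=\frac{\eta}{\sqrt{d(1+\beta_s)}},\qquad t_s(\theta)=\eta|\theta_s|+\tau_s.$$
Lemma 6(i) gives $|\hat\theta_s|\le\min(\pi,\,C\sqrt d\,\tau_s/\eta)$. The list for cut $s$ consists of $0$ and the numbers $\pm\tau_s(1+\eta)^k$, $k\ge0$, that obey this bound. It has $O(\eta^{-1}\log(d/\eta))$ elements. Rounding $\hat\theta$ toward zero gives a listed $\theta^\circ$ with $|\hat\theta_s-\theta_s^\circ|\le t_s(\theta^\circ)$.

By Lemma 6(ii), if $\|\theta\|_\infty\le\pi$ and $|\theta_s'-\theta_s|\le4t_s(\theta)$ for all $s$, then
$$\|W(e,\theta')-W(e,\theta)\|_F\lesssim\eta\,(1+\mathcal N(e,\theta)). \tag{13}$$
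Define, whether or not $\theta$ is closed,
$$\mathcal J(e,\theta)=\|\mathcal B(W(e,\theta)-X)\|^2+\eta\,\mathcal N(e,\theta)^2.$$
Since $\mathcal L(\hat x)\le\mathcal L(z)\le1$, inequalities (1), (12) and (13) give
$$\mathcal J(e^\circ,\theta^\circ)\le\mathcal L(\hat x)^2+C\eta. \tag{14}$$

*Step 2: dynamic programming.* Treat each block as a *site*. Its variable is $e_B$, together with $\theta_s$ if cut $s$ immediately follows $B$. The function $\mathcal J$ is a sum of one term per site, each depending on at most $k_0=O(1)$ cyclically consecutive sites. A term can be evaluated in $O(\delta^2)$ operations for $T_\delta$ and $O(\delta^4)$ for $\mathcal A$.

Closedness is the only nonlocal condition. To track it, let $\bar\tau$ be the mean of the $\tau_s$. For an interval $I$ of sites, put
$$\Sigma_I^\pm=\sum_{\text{cuts }s\text{ in }I}\big(\max(\pm\theta_s,0)+\bar\tau\big).$$
If $I$ has a cut, these sums lie between $\bar\tau$ and $(d/\eta)^C\bar\tau$.

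Build a balanced binary tree on the sites, with $h=O(\log d)$ levels. The *cost* of an assignment of listed values to a node $I$ is the sum of the terms of $\mathcal J$ whose sites all lie in $I$. Its *type* consists of:

- its values at the first $k_0$ and last $k_0$ sites of $I$, which we call the boundary sites;
- the two integers $\lfloor(2h/\eta)\ln\Sigma_I^\pm\rfloor$, if $I$ has a cut.

At a leaf, consider all assignments. At any other node, consider all concatenations of assignments retained at its children. In both cases retain one cheapest assignment of each type. There are at most $\eta^{-Cq}\log^Cd$ types, so with assignments stored by pointers this fits the stated running time.

We claim that at a node of height $k$, where leaves have height one, some retained assignment has these three properties:

- it agrees with $(e^\circ,\theta^\circ)$ on the boundary sites;
- it costs no more than $(e^\circ,\theta^\circ)$ does on that node;
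- its values $\ln\Sigma_I^\pm$ are within $k\eta/(2h)$ of those of $\theta^\circ$.

This is clear at a leaf. For the inductive step, concatenate such assignments for the two children. Terms that lie in the parent but in neither child involve only boundary sites of the children, so they have the same values as for $(e^\circ,\theta^\circ)$. Adding positive sums preserves the bound on their logarithmic errors. Passing to the retained assignment of the same type does not raise the cost, and adds at most $\eta/(2h)$ to these errors. This proves the claim.

The root therefore retains some $(e',\theta')$ with
$$\mathcal J(e',\theta')\le\mathcal J(e^\circ,\theta^\circ),\qquad|\Sigma^\pm(\theta')-\Sigma^\pm(\theta^\circ)|\le\eta\,\Sigma^\pm(\theta^\circ). \tag{15}$$

*Step 3: closing the cycle.* For each assignment retained at the root, replace $\theta_s$ by $\theta_s+\lambda t_s(\theta)$, where $\lambda$ is a real number of least modulus that makes the result closed. Form the vector (8). Return the one with the smallest value of $\mathcal L$.

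To bound $\lambda$ for $(e',\theta')$, observe that
$$\sum_s\theta_s=\Sigma^+-\Sigma^-,\qquad t(\theta):=\sum_st_s(\theta)=\eta(\Sigma^++\Sigma^-)+(1-2\eta)m\bar\tau.$$
By (15), $t(\theta')\ge t(\theta^\circ)/2$ and $|\sum_s\theta_s'-\sum_s\hat\theta_s|\le2t(\theta^\circ)$. Since $\hat\theta$ is closed, $|\lambda|\le4$.

By (14) and (15),
$$\mathcal N(e',\theta')\lesssim\eta^{-1/2},\qquad\|\mathcal B(W(e',\theta')-X)\|\le\mathcal L(\hat x)+C\sqrt\eta.$$
By (13), closing the cycle changes $W(e',\theta')$ by $O(\sqrt\eta)$. ∎

## 5. Recovery Guarantees for Algorithm 1

*Proof of Theorem 1.* (a) Let $z$ attain the minimum, whose value we call $\Delta$. Put $a=|z|$, $Y=|X|$ and $\rho=\operatorname{sgn}X$. Then $\|Y-aa^T\|_\delta\le\Delta$, so the vector $b$ of Lemma 2 satisfies
$$\|bb^T-aa^T\|_\delta+\|bb^T-Y\|_\delta\lesssim\Delta.$$
Take $p_i=b_i^2$. For $u\in\mathbb T^d$, the quantity
$$F(u)^{1/2}=\|(b\circ u)(b\circ u)^*-bb^T\circ\rho\|_\delta$$
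differs from $\|(b\circ u)(b\circ u)^*-X\|_\delta$ by at most $\|bb^T-Y\|_\delta$. The choice $u=\operatorname{sgn}z$ shows that $F_{\min}\lesssim\Delta^2$. The choice $u=\tilde x$ from Lemma 5 then gives $\|xx^*-X\|_\delta\lesssim\Delta$.

For the other parts, let $z$ be the output of (a), and let $\Delta_0=\|zz^*-X\|_\delta$. If $\Delta_0=0$, return $z$.

(b) Take $\mathcal B=T_\delta$. Both norms in (10) are at most $\Lambda=2\Delta_0\lesssim\mathcal L(\hat x)$. Rescale $X$ by $\Lambda^{-1}$ and $z$ by $\Lambda^{-1/2}$, apply Proposition 8, and scale back. This gives $\mathcal L(x)\le\mathcal L(\hat x)+C\sqrt\eta\,\Lambda$. Choose $\eta$ to be a small constant times $\varepsilon^2$.

(c) Take $\mathcal B=\mathcal A$. Since $\|\mathcal A(xx^*)-\mathbf y\|^2=\mathcal L(x)^2+\|\mathcal A(X)-\mathbf y\|^2$, it suffices to approximate the minimum of $\mathcal L$. By (1) and (a),
$$\Delta_0\lesssim\|\hat x\hat x^*-X\|_\delta\le\kappa\mathcal L(\hat x)\le\kappa\Delta_0.$$
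Both norms in (10) are thus at most $\Lambda=2\kappa\Delta_0\lesssim\kappa^2\mathcal L(\hat x)$. Proceed as in (b), with $\eta$ a small constant times $\varepsilon^2/\kappa^4$. ∎

The next lemma converts an error on the band into an error in the signal.

**Lemma 9.** *If $\mu>0$, then every $x\in\mathbb C^d$ satisfies*
$$\operatorname{dist}(x,x_0)\lesssim\frac{\|x_0\|_2}{\mu^2}\,\frac{\sqrt d}{\delta^{3/2}}\,\|xx^*-x_0x_0^*\|_\delta.$$

*Proof.* Use the notation of (9) with $z=x_0$, and let $h=\lfloor\delta/2\rfloor$. Since $E_i\ge h\mu^2$, Lemma 1(iii) gives $\|b-a\|^2\lesssim\Delta^2/(h\mu^2)$.

The arcs $I_k=\{(k-1)h+1,\dots,kh\}$, $1\le k\le\lceil d/h\rceil$, cover each index once or twice, and each $I_k\cup I_{k+1}$ is a cell. Let $G_k$ be the $p$-weighted mean of $g$ on $I_k$. Jensen's inequality and $p(I_k)\ge h\mu^2$ give
$$\sum_k\sum_{i\in I_k}p_i|g_i-G_k|^2\lesssim\frac{\mathcal E(g)}{h\mu^2},\qquad\sum_k|G_{k+1}-G_k|^2\lesssim\frac{\mathcal E(g)}{h^2\mu^4}.$$
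By Cauchy–Schwarz and (9), $\max_k|G_k-G_1|^2\lesssim d\Delta^2/(h^3\mu^4)$. Also $|g_i-\operatorname{sgn}G_1|\le2|g_i-G_1|$. Therefore
$$\operatorname{dist}(x,x_0)^2\lesssim\|b-a\|^2+\sum_ip_i|g_i-G_1|^2\lesssim\frac{\Delta^2}{h\mu^2}+\frac{d\|x_0\|^2\Delta^2}{h^3\mu^4}.$$
The last term dominates because $\|x_0\|^2\ge d\mu^2$. ∎

The lemma is sharp. Let $d\ge8\delta$ and $0<\alpha\le\alpha'$, and let $|i|$ be the cyclic distance from $i$ to $0$. Set $(x_0)_i=\alpha'$ if $|i|\le d/16$ or $|i|\ge7d/16$, and $(x_0)_i=\alpha$ otherwise. Then $\mu=\alpha$. Let $\varphi_i$ be $0$ for $|i|\le3d/16$, be $1$ for $|i|\ge5d/16$, and be linear in between.

For $0<t\le1$, the vector $x_i=\mathrm e^{\mathrm it\varphi_i}(x_0)_i$ has $\operatorname{dist}(x,x_0)\gtrsim t\|x_0\|$. Every band entry of $xx^*-x_0x_0^*$ has modulus at most $8t\alpha^2\delta/d$, so $\|xx^*-x_0x_0^*\|_\delta\lesssim t\mu^2\delta^{3/2}/\sqrt d$.

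*Proof of Theorem 2.* For (a)–(c), take $z=x_0$ as a competitor in Theorem 1 and use the triangle inequality. Inequality (3) then follows from (1) and Lemma 9.

For (4), let $\sigma^2$ be the noise variance. Put $Z=X-T_\delta(x_0x_0^*)$ and $H=T_\delta(xx^*-x_0x_0^*)$. Theorem 1(b) gives $\|H-Z\|_F\le(1+\varepsilon)\|Z\|_F$, so
$$\|H\|_F^2\le2|\langle Z,H\rangle|+3\varepsilon\|Z\|_F^2. \tag{16}$$

Apply Lemma 6(i) with $z=x_0$; the resulting blocks are not random. Write $H=H_1+H_2$ with $H_2=T_\delta\big((\psi\circ e)(\psi\circ e)^*\big)$. By (5), both parts have norm $O(\|H\|_F)$. On each $B\times B'$, the matrix $H_1$ is the band part of a matrix of the form $fz_{B'}^*+z_Bf'^*$. Hence $H_1$ lies in a fixed subspace of dimension $O(d)$. Let $\Pi$ be the projection onto that subspace. Since
$$|\langle Z,H_2\rangle|\le\sum_{B\sim B'}\|Z_{B,B'}\|_{\rm op}\|e_B\|\|e_{B'}\|,$$
we obtain
$$|\langle Z,H\rangle|\lesssim\Xi\,\|H\|_F,\qquad\Xi^2:=\|\Pi Z\|_F^2+\sum_{B\sim B'}\|Z_{B,B'}\|_{\rm op}^2.$$

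For each fixed $A$, the real and imaginary parts of $\langle Z,A\rangle$ are centered Gaussians of variance at most $\kappa^2\sigma^2\|A\|_F^2$. This gives $\mathbb E\|\Pi Z\|_F^2\lesssim\kappa^2\sigma^2d$. A union bound over $1/4$-nets of the two unit spheres, each of size at most $9^{2\delta}$, gives $\mathbb E\|Z_{B,B'}\|_{\rm op}^2\lesssim\kappa^2\sigma^2\delta$. Thus
$$\mathbb E\,\Xi^2\lesssim\kappa^2\sigma^2d\le\delta^{-1}\kappa^2\,\mathbb E\|\mathbf n\|^2.$$
By (16), $\|H\|_F^2\lesssim\Xi^2+\varepsilon\kappa^2\|\mathbf n\|^2$, and (4) follows. ∎

## 6. Concluding Remarks

For local correlation measurements, least squares in the lifted space has a nearly linear-time approximation scheme on all inputs. Least squares in the measurement space has one for each fixed mask length. Neither result requires a spectral gap, a lower bound on the signal, or small noise.

Three questions remain open. The first is whether the dependence on $1/\varepsilon$ in Theorem 1(b) can be made polynomial. The second is whether the exponential dependence on $\delta$ in Theorem 1(c) can be avoided for the particular masks of [11]. The third is the extension to images, where the clusters no longer form a cycle. We have not tested the algorithms numerically.

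## Appendix

We show that the running time in Theorem 1(c) cannot be made polynomial for general masks. We use the NP-completeness of positive one-in-three satisfiability [6, Problem LO4]. That problem asks, given triples of Boolean variables, whether some assignment makes exactly one variable of each triple true.

**Proposition 10.** *Fix $\gamma\in(0,1)$. Given masks and data, it is NP-hard to find $x$ with*
$$\|\mathcal A(xx^*)-\mathbf y\|_2\le2\kappa^{1-\gamma}\min_z\|\mathcal A(zz^*)-\mathbf y\|_2,$$
*even when $\kappa$ is bounded by a polynomial in $d$.*

*Proof.* The statement is invariant under scaling, so we ignore the normalization (1). For an instance with $k$ variables, put $q_u=1+u+3ku^2$ for $0\le u\le k$. Let $Q=\{q_0,\dots,q_k\}$, $\delta=q_k$ and $d=4\delta$. A difference $q_u-q_v$ determines both $u-v$ and $u^2-v^2$. Hence every nonzero cyclic shift of $Q$ meets $Q$ in at most one point.

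With $\mathbf e_j$ the standard basis vectors, use the following masks and data.

- The mask $\mathbf e_1$ has data prescribing $|x_i|^2=1$ on $Q$ and $0$ elsewhere.
- For each variable $u$, the mask $\mathbf e_{q_0}+\mathrm i\,\mathbf e_{q_u}$ has datum $2$ at shift zero.
- For each triple $\{u,v,w\}$, the mask $\mathbf e_{q_0}+\mathbf e_{q_u}+\mathbf e_{q_v}+\mathbf e_{q_w}$ has datum $0$ at shift zero.
- At a nonzero shift, a mask of either of the last two kinds has as its datum the number of points of $Q$ in its shifted support, which is $0$ or $1$.
- The $2\delta-1$ masks $t\mathbf e_1$, $t(\mathbf e_1+\mathbf e_j)$ and $t(\mathbf e_1+\mathrm i\,\mathbf e_j)$, $2\le j\le\delta$, have all data zero. Here $0<t\le1$.

There are at most $3\delta$ masks. The last group is Example 2 of [11], scaled by $t$. By polarization it expresses each band entry as a combination of at most four measurements with coefficients $O(t^{-2})$. Hence $\kappa\le d^Ct^{-2}$.

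If the instance is satisfiable, take $x_{q_0}=1$, $x_{q_u}=1$ for true variables, $x_{q_u}=-1$ for false ones, and $x=0$ off $Q$. Only the last group of masks has a residual, and its norm is at most $4t^2d$.

Conversely, suppose some $x$ has residual at most a small absolute constant $c$. Rotate it so that $x_{q_0}>0$. The first two groups force $x_{q_0}$ to be within $O(c)$ of $1$, and each $x_{q_u}$ to be within $O(c)$ of $\pm1$. The third group then forces the rounded signs in each triple to sum to $-1$. So the instance is satisfiable.

Take $t=d^{-L}$, where $L$ is an integer depending only on $\gamma$ and large enough that $2\kappa^{1-\gamma}\cdot4t^2d\le8d^{C+1}t^{2\gamma}<c$. The residual of an approximate minimizer then decides the instance. ∎
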